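\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathsf{null}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rds}{\mathit{rds}}
\newcommand{\pto}[1]{\overset{#1}{\mapsto}}
\newcommand{\half}{\tfrac12}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title[What Recursive Predicates Can Own]{What Recursive Predicates Can Own: Separation Logic and Implicit Dynamic Frames with Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Separation logic and implicit dynamic frames both describe unbounded data structures by recursive predicates, and the latter also has recursive heap-dependent functions. We compare the two logics when all values and parameters are references, and predicate instances may be scaled by constant fractions. We show that implicit dynamic frames is equivalent, by polynomial translations, to the fragment of separation logic in which every existential is witnessed by a field or an output parameter. We then prove that these assertions can specify a class of rooted pointer graphs of bounded in-degree, with full permission to every field and no ghost state, exactly when the class is decidable in polynomial time. The degree bound is sharp: for no unbounded non-decreasing function $g$ can they so specify the acyclic graphs with $n$ objects and in-degree at most $g(n)$. Finally, separation logic with unrestricted existentials can so specify every polynomial-time class, whatever its in-degree. It is therefore strictly more expressive than implicit dynamic frames, even on supported assertions.
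\end{abstract}

\maketitle

\section{Introduction}

Separation logic (SL)~\cite{Reynolds} and implicit dynamic frames (IDF)~\cite{Smans} are the assertion languages of many verifiers for heap-manipulating programs. In SL, an assertion learns the value of a field only by claiming permission to it. In IDF, permission is claimed once, and expressions may then read the field as often as they like.

Parkinson and Summers~\cite{PS} gave the two logics a common semantics over total heaps and permission masks. They mapped a restricted SL, whose existentials are witnessed by fields, into the IDF of the Chalice verifier~\cite{Chalice}. They left open a translation in the opposite direction, where aliasing obscures which permission justifies a given read. They also singled out recursive predicates as the main omission from their comparison.

In this paper, we treat these two questions together, and go on to ask what recursive specifications can express at all. Recursive predicates are usually regarded as a notation for lists, trees and their close relatives. For general graphs, verifiers turn to ghost state, quantified permissions~\cite{QP} or an overlapping conjunction~\cite{HV}. We show that the real boundary lies elsewhere. Quantifier-free predicates can claim full permission to arbitrary graphs of bounded in-degree, while imposing any polynomial-time condition on them. What defeats them is unbounded sharing.

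All of our results concern the following setting. Values are references or $\nil$, so there is no arithmetic and there are no set or permission parameters. A predicate instance stands for its finite unfolding. An instance may be scaled by a constant fraction, as in Viper~\cite{Viper} and VeriFast~\cite{VeriFast}.

\subsubsection*{Outline}
We first define the two logics with recursion (\S\ref{sec:background}) and translate between them (\S\ref{sec:mapping}). We then characterise the structures of bounded in-degree that they can own (\S\ref{sec:own}), and examine unbounded sharing (\S\ref{sec:sharing}). We end with related work (\S\ref{sec:related}) and some consequences (\S\ref{sec:extensions}).

Our contributions, in the setting just described, are these:
\begin{itemize}
\item IDF with recursive predicates and functions is equivalent to \emph{determined} SL, by polynomial translations in both directions (Theorem~\ref{thm:equiv}). Without scaling, IDF has no translation into SL at all (Proposition~\ref{prop:unscaled}).
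\item A class of structures of bounded in-degree can be owned by an IDF assertion if and only if it is decidable in polynomial time (Theorem~\ref{thm:own}).
\item On suitable acyclic structures of in-degree $q$, a fixed IDF assertion can claim an average permission of only $O(1/q)$ (Theorem~\ref{thm:lower}). In particular, none owns all acyclic structures.
\item SL with unrestricted existentials owns every polynomial-time class (Theorem~\ref{thm:sl}).
\end{itemize}

\section{Background and Motivation}\label{sec:background}

\subsection{Total Heaps and Demands}
Fix fields $f_1,\dots,f_r$, with $r\ge1$. A \emph{value} is $\nil$ or one of infinitely many objects, and a \emph{location} is a pair of an object and a field. As in~\cite{PS}, a state consists of a total heap $H$ from locations to values, a permission mask $P$ from locations to rationals in $[0,1]$, and an environment $\sigma$. We let $\pi$ range over rational constants in $(0,1]$, and $e$ over variables and $\nil$.

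A \emph{demand} $D$ maps locations to non-negative rationals, and has a finite support $\rds(D)$. Demands are added, scaled and compared pointwise. In both logics we will define the demands of an assertion $A$ in $(H,\sigma)$, and put
\[
H,P,\sigma\models A \iff A \text{ has a demand } D\le P .
\]

\subsection{Separation Logic with Recursive Predicates}

\begin{definition}[SL]
Assertions are given by
\[
a ::= e=e \mid e\neq e \mid e.f\pto{\pi}e \mid a*a \mid a\vee a \mid \exists x.\,a \mid \pi\cdot Q(\bar e),
\]
relative to finitely many mutually recursive definitions $Q(\bar x):=a$. We omit the factor $\pi$ when it is $1$.

A \emph{derivation} in $(H,\sigma)$ is a finite unfolding of an assertion, with a choice of disjuncts and witnesses, in which all equalities and disequalities hold and all points-to atoms agree with $H$. The source of a points-to atom must be an object. Each atom $e.f\pto{\pi}e'$ contributes to its location the product of $\pi$ and the factors of the instances that enclose it. The demand of the derivation is the sum of these contributions.
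\end{definition}

Without predicates, this is the total heap semantics of~\cite{PS}. Scaling multiplies the amounts in a predicate's body, which is the reading used by tools~\cite{DMS}.

\begin{definition}[Determined SL]
A definition $Q(\bar x;\bar y):=d$, with inputs $\bar x$ and outputs $\bar y$, is \emph{determined} if its body has the form
\begin{align*}
d ::={}& \bar y=\bar e \;\mid\; \nm{false} \;\mid\; (e=e' * d)\vee(e\neq e' * d)\\
\mid{}& \exists v.\; e.f\pto{\pi}v * d \;\mid\; \exists\bar v.\;\pi\cdot Q'(\bar e;\bar v)*d .
\end{align*}
Here $e$, $e'$ and $\bar e$ mention only inputs and variables bound earlier. A \emph{determined assertion} is an instance of a predicate without outputs, in a system of determined definitions.
\end{definition}

We read the five forms as instructions: return, fail, branch, read a field, and call. For given inputs there is at most one derivation. This fragment extends the restricted SL of~\cite{PS} by recursion and output parameters, in the manner of VeriFast's precise predicates.

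\subsection{Implicit Dynamic Frames with Predicates and Functions}

\begin{definition}[IDF]
Expressions and assertions are given by
\begin{align*}
E &::= e \mid E.f \mid F(\bar E) \mid (E=E\;?\;E:E)\\
p &::= \nm{true}\mid\nm{false}\mid \acc(E.f,\pi)\mid \pi\cdot Q(\bar E)\mid p*p\mid (E=E\;?\;p:p),
\end{align*}
relative to finitely many recursive definitions $F(\bar x):=E$ and $Q(\bar x):=p$.

An expression is evaluated \emph{under} a demand $D$, using call by value. The evaluation fails if it dereferences $\nil$ or reads a location outside $\rds(D)$; the same applies inside the functions it calls.

An assertion is evaluated from left to right, starting with the zero demand. Its expressions are evaluated under the demand accumulated so far. The atom $\acc(E.f,\pi)$ \emph{claims} its location by adding $\pi$ there, and fails if $E$ is $\nil$. The atom $\pi\cdot Q(\bar E)$ evaluates the arguments, evaluates the body of $Q$ \emph{from the zero demand}, and adds $\pi$ times the result. The atom $\nm{false}$ fails. An evaluation that fails or diverges has no demand.
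\end{definition}

This is the left-to-right framing discipline of Chalice. Every predicate body must frame its own reads, and cannot rely on permissions held by its caller. We use boolean assertions and implications with boolean guards as abbreviations for conditionals, and write
\[
\nm{node}(o,\pi)=\acc(o.f_1,\pi)*\dots*\acc(o.f_r,\pi).
\]

\subsection{Reading and Owning}
The \emph{view} $V(z)$ of an object $z$ is the set of objects reachable from $z$, including $z$, together with the contents of their fields. A \emph{structure} is a finite view, with $z$ as its root. Its \emph{in-degree} is the largest number of its locations that hold one object. Classes of structures are closed under isomorphism.

\begin{definition}[Reading and Owning]
Let $A(x)$ be an assertion and $\C$ a class of structures.
\begin{itemize}
\item $A$ \emph{reads} $\C$ if, in every heap, $A$ holds for some mask exactly when $x$ is an object with $V(x)\in\C$, and every such mask is positive on all locations of $V(x)$.
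\item $A$ \emph{owns} $\C$ if $A$ holds exactly in those states in which $x$ is an object, $V(x)\in\C$, and the mask is $1$ on all locations of $V(x)$.
\end{itemize}
\end{definition}

Ownership is what a method needs in order to update a structure freely. The definition leaves no room for ghost state: the assertion sees only the structure and its root.

\section{Mapping Between the Two Logics}\label{sec:mapping}

\subsection{Evaluating Expressions by Averaging}
An IDF function may read a location any number of times, whereas SL pays for every read. We will pay for a read with a scaled copy of the \emph{entire} assertion to its left. If the factors sum to $1$, then the copies together have exactly the original demand. Each copy finds the location by comparing references, so aliasing needs no static analysis.

Suppose that we have an SL predicate $\nm{Look}_f(\bar x,o;b,v)$ for each field $f$. Call a derivation of it \emph{$D$-correct} if its demand is $D$ and
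\[
(b,v)=\begin{cases}(o,H[o,f])&\text{if }(o,f)\in\rds(D),\\ (\nil,\nil)&\text{otherwise.}\end{cases}
\]

An \emph{averaged block} is a loop-free piece of determined code that accesses the heap only through calls, scaled as follows. On each branch, the $j$th call has factor $2^{-j}$. A branch with $s\ge0$ calls ends with one further call, to $\nm{Look}_{f_1}(\bar x,\nil)$, with factor $2^{-s}$. The factors sum to $1$. Hence, if all the calls have demand $D$, so does the block.

\begin{lemma}[Evaluation by Averaging]\label{lem:eval}
For each subexpression $E(\bar z)$ of a finite IDF system there is a determined definition $\nm{Eval}_E(\bar x,\bar z;v)$, calling only $\nm{Eval}$ and $\nm{Look}$ predicates with the same $\bar x$, such that:
\begin{enumerate}
\item Every derivation of $\nm{Eval}_E(\bar x,\bar z;v)$ contains a call to $\nm{Look}$. If its outermost such calls are $D$-correct, then its demand is $D$, and $E$ evaluates to $v$ under $D$.
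\item If every $\nm{Look}_f(\bar x,o)$ has a $D$-correct derivation, and $E$ evaluates to $v$ under $D$, then $\nm{Eval}_E(\bar x,\bar z;v)$ has a derivation with demand $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each body is an averaged block. For a variable or $\nil$, it returns that value. For $E.f$, it calls $\nm{Eval}_E$, passes the result to $\nm{Look}_f$, fails if $b=\nil$, and otherwise returns $v$. For a conditional, it evaluates both sides of the test and then the selected branch. For $F(\bar E)$, it evaluates the arguments and then the body of $F$. Part (1) follows by induction on the derivation, and part (2) by induction on the evaluation of $E$.
\end{proof}

\subsection{Correspondence}

\begin{theorem}[IDF and Determined SL are Equivalent]\label{thm:equiv}
There are polynomial-time translations from IDF assertions to determined assertions and back, each with its definitions, that preserve the demand in every heap and environment.
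\end{theorem}

\begin{proof}
\emph{From IDF to SL.} Treat the given assertion as the body of a new predicate. Write each predicate body as
\[
(g_1\to t_1)*\dots*(g_m\to t_m).
\]
Here $t_1,\dots,t_m$ are its atoms in textual order, including $\nm{true}$ and $\nm{false}$. The guard $g_i$ lists the tests leading to $t_i$, with their required outcomes, and is evaluated until a test has the wrong outcome. This preserves the result, since each test is first evaluated under the same demand as before, and repeating it under a larger demand changes nothing.

For a predicate $Q(\bar x)$, let $D_i$ be the demand of the first $i$ conjuncts, if they succeed. We define predicates $\nm{Look}^{Q,i}_f(\bar x,o;b,v)$ for $0\le i\le m$, and obtain predicates $\nm{Eval}^{Q,i}_E$ from them by Lemma~\ref{lem:eval}.

The predicate $\nm{Look}^{Q,0}_f$ returns $(\nil,\nil)$. For $i\ge1$, the body of $\nm{Look}^{Q,i}_f$ begins with an averaged block over the predicates with superscript $(Q,i-1)$. The block looks up $(o,f)$, evaluates $g_i$, and evaluates the arguments of $t_i$ if $g_i$ holds. If $g_i$ holds, the body then executes $t_i$:
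\begin{itemize}
\item $\nm{true}$ does nothing, and $\nm{false}$ fails;
\item $\acc(u.f',\pi)$ becomes $\exists w.\,u.f'\pto{\pi}w$, which finds $(o,f)$ if $f'=f$ and $u=o$;
\item $\pi\cdot Q'(\bar u)$ becomes a call $\pi\cdot\nm{Look}^{Q',m'}_f(\bar u,o)$, where $Q'$ has $m'$ conjuncts.
\end{itemize}
It returns $o$ and the value found if either part found $(o,f)$, and $(\nil,\nil)$ otherwise.

We claim that if $\nm{Look}^{Q,i}_f(\bar x,o)$ has a derivation, then $D_i$ exists and the derivation is $D_i$-correct. We use induction on the derivation; the case $i=0$ is immediate. By the inductive hypothesis and Lemma~\ref{lem:eval}(1), the block has demand $D_{i-1}$ and computes the guard and the arguments correctly. The remainder contributes exactly the demand of the $i$th conjunct, by the inductive hypothesis when $t_i$ is an instance. The support of $D_i$ is the union of the supports of the two parts, so the answer is correct.

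Conversely, if $D_i$ exists, then $\nm{Look}^{Q,i}_f(\bar x,o)$ has a derivation for all $o$ and $f$. This follows by induction on the length of the IDF evaluation of the first $i$ conjuncts, using Lemma~\ref{lem:eval}(2) for the block.

We can therefore translate $Q(\bar x)$ as a call to $\nm{Look}^{Q,m}_{f_1}(\bar x,\nil)$ whose outputs are discarded. There are polynomially many definitions, each of polynomial size.

\emph{From SL to IDF.} We replace outputs by functions, as do Jost and Summers~\cite{JS}. For each subterm $d(\bar z)$ of a determined body, introduce a predicate $Q_d(\bar z)$ and functions $\bar F_d(\bar z)$, one per output. For a return, $Q_d$ is $\nm{true}$ and $\bar F_d$ gives the returned values. For a failure, they are $\nm{false}$ and $\nil$. A branch becomes a conditional in both. For a read or a call with continuation $d'$ we put, respectively,
\begin{align*}
Q_d&:=\acc(e.f,\pi)*Q_{d'}(\bar z,e.f), & \bar F_d&:=\bar F_{d'}(\bar z,e.f);\\
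Q_d&:=\pi\cdot Q_{c}(\bar e)*Q_{d'}(\bar z,\bar F_{c}(\bar e)), & \bar F_d&:=\bar F_{d'}(\bar z,\bar F_{c}(\bar e)),
\end{align*}
where $c$ is the body of the callee.

By induction on derivations, if $d$ has demand $D$ and outputs $\bar v$, then $Q_d$ has demand $D$ and $\bar F_d$ evaluates to $\bar v$ under $D$. Using this fact, an induction on evaluations shows that $d$ has a derivation whenever $Q_d$ succeeds. No predicate attempts an unframed read, since it calls $\bar F_c$ only after $Q_c$ has succeeded.
\end{proof}

The first translation introduces scaled instances, even if the original assertion has none. This cannot be avoided.

\begin{proposition}[Scaling is Necessary]\label{prop:unscaled}
Let there be two fields. Some class is owned by an IDF assertion in which all predicate instances have factor $1$, but by no SL assertion in which all predicate instances have factor $1$. This holds even with fractional points-to atoms and unrestricted existentials.
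\end{proposition}

\noindent\emph{Proof sketch:} Such an SL assertion owns only $2^{O(n)}$ structures with $n$ objects, whereas a list with arbitrary pointers into itself has $n^n$ shapes. (Full proof in Appendix~\ref{app}.)

\section{Owning Polynomial-Time Classes}\label{sec:own}

\subsection{Computing with Functions}

\begin{lemma}[Computing Demands]\label{lem:ptime}
Fix an IDF assertion. Given a structure and arguments in it, one can decide in polynomial time whether the assertion has a demand, and compute that demand.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:equiv} we may take a determined assertion. Only polynomially many calls are possible, since all inputs lie in the structure or are $\nil$. Evaluate depth first, tabulating outputs and demands. If a call is re-entered while it is active, there is no derivation. Each new table entry is a sum of boundedly many constants and constant multiples of earlier entries. The entries therefore have polynomially many bits.
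\end{proof}

Every view has a canonical \emph{enumeration}. Put $o_1=z$, and let $o_{j+1}$ be the first object in the sequence
\[
H[o_1,f_1],\dots,H[o_1,f_r],\;\dots,\;H[o_j,f_1],\dots,H[o_j,f_r]
\]
that is not among $o_1,\dots,o_j$. The enumeration stops exactly when $V(z)$ is finite and exhausted. The following lemma adapts classical facts about recursive programs on finite structures~\cite{Cook,Gurevich,HKT}.

\begin{lemma}[Definable Functions]\label{lem:fun}\leavevmode
\begin{enumerate}
\item There is a function $\nm{next}$ such that $\nm{next}(z,o_j)$ reads only fields of $o_1,\dots,o_j$, and returns $o_{j+1}$, or $\nil$ if there is no such object.
\item Let $\varphi$ be a polynomial-time map that takes an enumerated structure and a fixed number of values in it, and returns such a value. Here $\nil$ counts as a value in every structure. Then some function $F(z,\bar u)$ returns $\varphi(V(z),\bar u)$ whenever $V(z)$ is finite and readable, and $\bar u$ are values in it.
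\end{enumerate}
\end{lemma}

\noindent(See Appendix~\ref{app} for the proof.) We will use part (2) to describe tests and arguments in words. We also use $\nil,o_1,\dots,o_m$ as digits, so that tuples of $k$ values represent the numbers below $(m+1)^k$.

\subsection{Reading a Structure}
The demands in this section give the same amount to every field of an object, so we regard them as functions on objects.

\begin{lemma}[Reading with Decay]\label{lem:view}
Let $\kappa\ge2$ be a power of two. There is a predicate $\nm{View}(z)$ that has a demand exactly when $z$ is an object with a finite view. This demand $R_z$ is dyadic, has support $V(z)$, and satisfies $R_z(o)\le\kappa^{-\delta}$, where $\delta$ is the distance from $z$ to $o$.
\end{lemma}

\begin{proof}
Write $y^+$ for $\nm{next}(z,y)$, and define
\begin{align*}
\nm{Upto}(z,y)&:=\nm{Walk}(z,z,y)\\
\nm{Walk}(z,w,y)&:=\nm{node}(w,\half)*\bigl(w\neq y\to\tfrac14\cdot\nm{Upto}(z,w)*\tfrac14\cdot\nm{Walk}(z,w^+,y)\bigr)\\
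\nm{All}(z,y)&:=\half\cdot\nm{Upto}(z,y)*\bigl(y^+\neq\nil\to\kappa^{-1}\cdot\nm{All}(z,y^+)\bigr)\\
\nm{View}(z)&:=\nm{All}(z,z).
\end{align*}
The call $\nm{Upto}(z,o_j)$ invokes $\nm{Upto}(z,o_i)$ only for $i<j$. By induction on $j$, it succeeds with support $\{o_1,\dots,o_j\}$, and all its uses of $\nm{next}$ are framed. Its demand is at most $1$, since $\half+\frac14+\frac14=1$. Hence $\nm{View}(z)$ succeeds exactly when the enumeration stops, and
\[
0<R_z(o_j)\le\half\sum_{i\ge j}\kappa^{1-i}\le\kappa^{1-j}.
\]
The distance from $z$ to $o_j$ is at most $j-1$.
\end{proof}

\begin{corollary}[Reading]\label{cor:read}
A class is read by an IDF assertion if and only if it is decidable in polynomial time.
\end{corollary}

\begin{proof}
For a polynomial-time class $\C$, take $\nm{View}(x)*(V(x)\in\C)$. Conversely, compute the demand by Lemma~\ref{lem:ptime}, and check that it exists and is at most $1$.
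\end{proof}

\subsection{Owning a Structure}
Ownership is harder. We would like to recurse along a spanning tree and claim each object once. However, the call at an object $v$ starts with no permissions, and its view need not reveal which edges belong to the tree. It cannot simply read the structure from the root either, since $n$ such calls would overdraw the root.

We overcome this in three ways. A call counts within its own view, halving at each step, until it can afford to read a much larger view. It receives what it needs to know as the position of one reference in that larger view. Finally, we calculate the cost of all this reading in advance, and claim the remainder one binary digit at a time.

\begin{theorem}[Owning]\label{thm:own}
A class $\C$ of structures of bounded in-degree is owned by an IDF assertion if and only if $\C$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
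An assertion that owns $\C$ also reads it, so necessity follows from Corollary~\ref{cor:read}.

For sufficiency, let $\Delta\ge1$ bound the in-degree, and use Lemma~\ref{lem:view} with $\kappa\ge2\Delta$. Consider a structure in $\C$ with root $x$ and $n$ objects, and write $m(v)=|V(v)|$. At most $\Delta^\delta$ objects have distance $\delta$ to a given object. Therefore
\begin{equation}\label{eq:R}
\sum_v R_v\le2 .
\end{equation}

\emph{Step 1: cheap access to a larger view.} Put $S(m)=2^{m(m+r)}$, and choose a constant $k$ such that
\begin{equation}\label{eq:k}
\sum_{m\ge1}(r+2)\,S(m)\,2^{-(m+1)^k}\le1 .
\end{equation}
Let $c$ range over $k$-digit numbers whose digits are values in $V(v)$. Define $\nm{Open}(v,z):=\nm{Count}(v,z,0)$, where
\begin{multline*}
\nm{Count}(v,z,c):=\half\cdot\nm{View}(v)*{}\\
\bigl(c\text{ is maximal}\;?\;\half\cdot\nm{View}(v)*\half\cdot\nm{View}(z):\half\cdot\nm{Count}(v,z,c+1)\bigr).
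\end{multline*}
Then $\nm{Open}(v,z)$ makes $V(z)$ readable, and has demand $R_v+2^{-(m(v)+1)^k}R_z$.

\emph{Step 2: choosing the larger views.} Let $T$ be the spanning tree formed by the locations at which the enumeration from $x$ first finds each object. If $u$ is the parent of $v$, then $V(v)\subseteq V(u)$.

We assign to each $v$ an object $z(v)$ whose view contains $v$. Call $v$ \emph{global} if $n<S(m(v))$, and put $z(v)=x$ in this case. The root is global. If $v$ is not global and has parent $u$, consider the objects
\[
z\in V(z(u))\quad\text{with}\quad v\in V(z)\quad\text{and}\quad m(z)\ge S(m(v)).
\]
The object $z(u)$ is one of them, whether or not $u$ is global. Let $z(v)$ be one with least distance to $v$, breaking ties by the enumeration of $V(z(u))$.

Fix $z$ and $m$, and count the objects $v$ with $z(v)=z$ and $m(v)=m$. Fewer than $S(m)$ of them are global. Any other is either $z$ itself or, by minimality, lies in the view of a successor $z'$ of $z$ with $m(z')<S(m)$. Thus there are at most $(r+2)S(m)$ in all. Writing $A_v$ for the demand of $\nm{Open}(v,z(v))$, we obtain from \eqref{eq:R} and \eqref{eq:k} that
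\begin{equation}\label{eq:A}
\sum_v A_v\le4 .
\end{equation}

\emph{Step 3: the remainder.} For $i\ge1$, let $J(v,i)$ consist of $v$ and the subtrees of $T$ rooted at those children $v'$ of $v$ with $m(v')<i$. Order it by the enumeration of $V(v)$, so that $v$ comes first. We have $|J(v,i)|\le1+ri$, and $J(x,i)$ contains all $n$ objects when $i>n$. Put
\[
w_v=1+\sum_{i=1}^{m(v)}2^{1-i}|J(v,i)|\quad(v\neq x),\qquad
w_x=2+\sum_{i=1}^{\infty}2^{1-i}|J(x,i)| .
\]
These numbers are at most $4+4r$. They are dyadic, since the terms of $w_x$ with $i>n$ sum to $2^{1-n}n$. Fix a power of two $\varepsilon\le1/(32r+32)$, and let
\[
O=\varepsilon\sum_v w_vA_v,\qquad \theta=1-O .
\]
By \eqref{eq:A}, we have $0<O\le\half$ on the structure. By Lemma~\ref{lem:ptime}, the dyadic numbers $\theta(o)$ can be computed from the structure in polynomial time. Hence there is a polynomial $K=K(n)>n$ such that
\[
\theta(o)=\sum_{i=1}^{K}2^{-i}\theta_i(o),\qquad\theta_i(o)\in\{0,1\}.
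\]
Nothing defined so far depends on the predicates below.

\emph{Step 4: advice.} The \emph{advice} for $v$ lists, for each $o\in V(v)$ in order, which fields of $o$ are edges of $T$, and the digits $\theta_1(o),\dots,\theta_{m(v)}(o)$. We read it as a number $\alpha<S(m(v))$. If $v$ is not global, let $y(v)$ be the $(\alpha+1)$th object of $V(z(v))$. If $v$ is global, let $y(v)=\nil$.

Given the structure $V(z(v))$ and the values $v$ and $y(v)$, the advice for $v$ is computable in polynomial time. If $y(v)\neq\nil$, we decode its position. Otherwise the given structure is the whole one, and we compute all of $T$ and $\theta$ directly.

The advice for $v$ determines the sets $J(v,i)$ and the advice for each child $v'$. Also $z(v')$ and $y(v')$ are values in $V(z(v))$, and are computable from the same data; note that the children of a non-global object are non-global. Finally, $v$ is the root exactly when $v=z(v)$ and $y(v)=\nil$. By Lemma~\ref{lem:fun}, all of this information is available to functions that are called after $\nm{Open}(v,z(v))$.

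\emph{Step 5: the predicates.} An object $v\ne x$ performs rounds $i=1,\dots,m(v)$, and the root performs rounds $i=1,\dots,K$. Round numbers are tuples of a fixed length over $V(v)$. Define
\begin{align*}
\nm{Main}(x):={}&\varepsilon\cdot\nm{Open}(x,x)*(V(x)\in\C)*\nm{Tree}(x,x,\nil)\\
\nm{Tree}(v,z,y):={}&\varepsilon\cdot\nm{Open}(v,z)*\nm{Pay}(v,z,y,1,v)*\mathit{Children}\\
\nm{Pay}(v,z,y,i,o):={}&\varepsilon\cdot\nm{Open}(v,z)*\bigl(\theta_i(o)=1\to\nm{node}(o,\half)\bigr)*{}\\
&\bigl(v\text{ is the root and }i=K\to\varepsilon\cdot\nm{Open}(v,z)\bigr)*\mathit{Rest}.
\end{align*}
Here $\mathit{Children}$ has one guarded conjunct per field, and calls $\nm{Tree}(v',z(v'),y(v'))$ for each child $v'$ of $v$. The assertion $\mathit{Rest}$ is $\nm{Pay}(v,z,y,i,o')$ if $o$ has a successor $o'$ in $J(v,i)$. Otherwise it is $\half\cdot\nm{Pay}(v,z,y,i+1,v)$, or $\nm{true}$ if $i$ is the last round. By Step 4, all tests and arguments are framed.

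If $x$ is $\nil$, or $V(x)$ is infinite or outside $\C$, then $\nm{Main}(x)$ has no demand. Otherwise $\nm{Tree}$ is called once for each object, with factor $1$, and round $i$ runs with factor $2^{1-i}$.

The instances of $\nm{Open}$ contribute exactly $O$. In particular, the extra instance in round $K$ of the root doubles the cost of that round, and so accounts for the terms of $w_x$ with $i>K$.

The atoms $\nm{node}(o,\half)$ in $\nm{Pay}$ contribute $2^{-i}\theta_i(o)$ whenever some object visits $o$ in its round $i$. Let $o=v_0,v_1,\dots,v_s=x$ be the path from $o$ to the root in $T$. If $s=0$, the root visits $o$ in all $K$ rounds. Otherwise the objects on this path visit $o$ in the rounds belonging to the respective intervals
\[
(0,m(v_0)],\quad(m(v_0),m(v_1)],\quad\dots,\quad(m(v_{s-1}),K],
\]
and no other object visits $o$. Each digit is therefore claimed exactly once. The total demand is $O+\theta=1$ on the structure, and $0$ elsewhere.
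\end{proof}

By Theorem~\ref{thm:equiv}, the same characterisation holds for determined SL.

\section{Unbounded Sharing}\label{sec:sharing}

\subsection{A Limit on Total Permission}
The predicates of Theorem~\ref{thm:own} depend on the degree bound. We now show that they must. The obstacle is a long path on which one field of each object leads onwards, and the other leads to a heavily shared object. A call cannot tell the two apart for long, and the shared objects have too little permission to pay for its mistakes.

\begin{theorem}[Sharing Limits Ownership]\label{thm:lower}
Let there be two fields. For every IDF assertion $A(x)$ there is a constant $C$ with the following property. For every sufficiently large prime $q$, there are acyclic structures of in-degree $q$, with arbitrarily many objects $n$, on which any demand $D\le1$ of $A$ satisfies
\[
\sum_{(o,f)}D[o,f]\le Cn/q .
\]
\end{theorem}

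\begin{proof}
We may assume that $A$ is a predicate instance. Let there be $N$ predicates, each with at most $k\ge1$ parameters and at most $B$ atoms in its body. Let $\mu>0$ be a lower bound on the constants $\pi$ in the definitions.

\emph{The structures.} We will choose a length $L$ and a word $u\in\{f_1,f_2\}^L$, depending only on the definitions. Put $t=2k(L+1)$, and take a prime $q\ge t$ and any $h\ge1$.

The structure has a \emph{spine} of $htq^2$ objects, the first of which is the root. The spine is cut into blocks of $t$ consecutive objects, indexed by the triples $(j,\alpha,\beta)$ with $0\le j<h$ and $\alpha,\beta\in\mathbb F_q$. The structure also has \emph{hubs} $(j,i,\gamma)$, for $0\le j<h$, $0\le i<t$ and $\gamma\in\mathbb F_q$. The fields of hubs are $\nil$.

One field of each spine object points to the next spine object, or to $\nil$ at the end. Along the spine, these fields spell $uuu\cdots$. In the object at offset $i$ of block $(j,\alpha,\beta)$, the other field points to the hub $(j,i,\alpha i+\beta)$.

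The structure is acyclic and has in-degree $q$. Each block points to $t$ distinct hubs, and two blocks share at most one hub. The hubs have $2htq\le2n/q$ locations.

\emph{Records.} Consider a predicate call in any heap. List the distinct locations that it claims, including those claimed by its subcalls, in order of first claim. Call a listed location \emph{fresh} if it holds an object that is neither an argument nor the content of an earlier one.

Until the call claims its $(j+1)$th location, it can read only the first $j$. Every value that it handles is $\nil$, an argument, or the content of one of these. Suppose that it claims at least $t$ locations. Its \emph{record} consists of the predicate name, the equalities among the arguments and $\nil$, and an entry for each of the first $t$ locations. The entry says that the location is fresh, or else says which previously available value it holds. The record determines, up to renaming, the labelled graph formed by these $t$ locations and their contents.

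Call a record \emph{sparse} if at most $c=1+k+4k^2$ of its entries are not fresh. There are $O(t^{2c})$ sparse records, where the hidden constant does not depend on $t$. Consider each sparse record whose graph contains a path of $L$ edges, on which every object has a listed location. Select one such path, and call its word of fields \emph{forbidden}. Only polynomially many words in $L$ are forbidden. For large $L$ we can therefore choose $u$ so that none of its $L$ rotations is forbidden.

\emph{Large calls meet hubs early.} Call a call \emph{large} if it claims at least $t$ locations, and \emph{small} otherwise. We show that, in our structures, a large call has a hub location among its first $t$.

Suppose instead that all $t$ locations belong to the spine. Each of their objects is reached from an argument along fewer than $t$ listed spine edges. Hence they lie in at most $2k$ blocks. We count the locations that are not fresh:
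\begin{itemize}
\item at most one holds $\nil$;
\item at most $k$ hold a spine object, which must be an argument because spine objects have at most one incoming edge;
\item at most $2k^2$ hold a hub that is an argument;
\item at most $\binom{2k}{2}$ hold a hub already seen from another block.
\end{itemize}
So the record is sparse.

The $t$ locations belong to at least $t/2$ objects, which are covered by at most $k$ paths starting at arguments. One of these paths has at least $t/(2k)=L+1$ objects, all with listed locations. The record therefore has a selected path. That path runs along the spine, so its word is a rotation of $u$. This contradicts the choice of $u$.

\emph{Accounting.} Consider a successful evaluation of $A$ with demand $D\le1$. The \emph{weight} of a call is the product of the factors leading to it. No call repeats the predicate and arguments of an enclosing call, since the evaluation would then diverge. Put $M=N(k+t+1)^k$. A chain of nested calls whose arguments come from $k+t+1$ values has at most $M$ members.

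Charge each large call to the first $\acc$ atom within it that claims a hub location. Before that claim, the call has handled at most $k+t+1$ values. It is thus one of the $M$ nearest calls enclosing the atom, and the atom contributes at least $\mu^M$ times its weight. The contributions to hub locations sum to at most $2n/q$. Hence the weights of the large calls sum to at most
\[
2M\mu^{-M}n/q .
\]

A small call has nesting depth at most $M$, so it contributes at most $B^M$ times its weight in total. If the outermost call is small, this proves the theorem, as $n\ge q$. Otherwise every $\acc$ atom is executed directly by a large call, or within a small call made directly by a large one. The total demand is then at most $B^{M+1}$ times the sum displayed above.
\end{proof}

\begin{corollary}[The Degree Bound is Sharp]\label{cor:sharp}
Let there be two fields, and let $g:\mathbb N\to\mathbb N$ be non-decreasing. The class of acyclic structures with in-degree at most $g(n)$, where $n$ is the number of objects, is owned by an IDF assertion if and only if $g$ is bounded. No IDF assertion owns a class containing all acyclic structures.
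\end{corollary}

\begin{proof}
A bounded $g$ is eventually constant, so Theorem~\ref{thm:own} applies. For the negative claims, an owning assertion has total demand $2n$ on every member of its class. Apply Theorem~\ref{thm:lower} with $q>C$, taking $n$ so large that $g(n)\ge q$ for the first claim.
\end{proof}

\subsection{Unwitnessed Existentials}
The obstacle disappears if a predicate may guess the predecessor of an object in the enumeration, and check the guess afterwards.

\begin{theorem}[Ownership in SL]\label{thm:sl}
Every class $\C$ of structures that is decidable in polynomial time is owned by an SL assertion.
\end{theorem}

\begin{proof}
Let $o_1,o_2,\dots$ enumerate $V(x)$. Let $U_j$ be the demand that is $1$ on the fields of $o_1,\dots,o_j$ and $0$ elsewhere. We define lookup predicates with parameters $(x,y)$, simultaneously with their predicates $\nm{Eval}$ from Lemma~\ref{lem:eval}. Write $\nm{Next}(x,y;y')$ for the instance of $\nm{Eval}$ that evaluates $\nm{next}(x,y)$ using the lookups at $(x,y)$. Put
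\begin{align*}
&\nm{Look}_{f_i}(x,y,o;b,v):=\exists\bar w,b',v'.\;\; y.f_1\pto{1}w_1*\dots*y.f_r\pto{1}w_r\\
&\qquad*\Bigl((y=x*b'=\nil*v'=\nil)\\
&\qquad\qquad\vee\;\exists z.\;\half\cdot\nm{Next}(x,z;y)*\half\cdot\nm{Look}_{f_i}(x,z,o;b',v')\Bigr)\\
&\qquad*\bigl((o=y*b=o*v=w_i)\vee(o\neq y*b=b'*v=v')\bigr).
\end{align*}

We claim that every derivation has $y=o_j$ for some $j$, and is $U_j$-correct. We use induction on the derivation. The case $y=x$ is immediate. In the other case, the inductive hypothesis gives $z=o_j$ for some $j$, and shows that all lookups at $(x,z)$ are $U_j$-correct. By Lemma~\ref{lem:eval}(1), $\nm{Next}$ has demand $U_j$ and $y=\nm{next}(x,o_j)$. As $y$ is an object, it is $o_{j+1}$. The two halves contribute $U_j$, and the points-to atoms complete this to $U_{j+1}$. The last conjunct gives the correct answer.

Conversely, all lookups at $(x,o_j)$ have derivations, by induction on $j$ using Lemmas~\ref{lem:eval}(2) and~\ref{lem:fun}(1).

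By Lemma~\ref{lem:fun}(2), some function returns $x$ if a finite readable view $V(x)$ is in $\C$, and $\nil$ otherwise. Let $\nm{Test}(x,y;v)$ evaluate it using the lookups at $(x,y)$, and consider
\[
\exists y.\;\half\cdot\nm{Next}(x,y;\nil)*\half\cdot\nm{Test}(x,y;x).
\]
The first conjunct forces $V(x)$ to be finite and $y$ to be its last object $o_n$. The second then has a derivation exactly when $V(x)\in\C$. The demand is $U_n$.
\end{proof}

An assertion is \emph{supported} if, in each heap and environment, its satisfying masks are closed under pointwise minimum~\cite{PS}. Every IDF assertion is supported, since it has at most one demand. So is every assertion that owns a class.

\begin{corollary}[SL is Strictly More Expressive]
Every IDF assertion is equivalent to an SL assertion. With two fields, some supported SL assertion is equivalent to no IDF assertion.
\end{corollary}

\begin{proof}
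The first part is Theorem~\ref{thm:equiv}. For the second, apply Theorem~\ref{thm:sl} and Corollary~\ref{cor:sharp} to the class of all acyclic structures.
\end{proof}

\section{Related Work}\label{sec:related}
Our states, our framing discipline and the notion of a witnessed existential come from Parkinson and Summers~\cite{PS}. Summers and Drossopoulou~\cite{SD} give isorecursive and equirecursive semantics for recursive definitions in IDF; ours is equirecursive. The closest earlier translation is that of Jost and Summers~\cite{JS}, who encode VeriFast predicates in IDF by turning parameters into functions. The second half of Theorem~\ref{thm:equiv} uses their idea. Murali \emph{et al.}~\cite{FL,FOC} translate separation logics with determined heaplets into a first-order logic with frames. These translations all start from SL. We know of no earlier translation that eliminates recursive heap-dependent functions while preserving exact permission amounts.

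Bornat \emph{et al.}~\cite{Bornat} observed that a tree predicate with fractional permissions also admits shared nodes. Scaling of assertions is studied by Boyland~\cite{Boyland} and by Dardinier \emph{et al.}~\cite{DMS}. It is known from that work that suitable assertions can be split into scaled copies and recombined. Lemma~\ref{lem:eval} uses this law to run arbitrary recursive computations at no additional cost in permission.

For predicates without fractions, Iosif \emph{et al.}~\cite{IRS} show that natural syntactic conditions force bounded tree width. Brotherston \emph{et al.}~\cite{BGKR} determine the complexity of model checking, including a deterministic fragment that is checkable in polynomial time. Theorem~\ref{thm:own} shows that scaling removes the restriction on tree width and, at bounded in-degree, reaches all of polynomial time.

That read-only recursion captures polynomial time goes back to Cook~\cite{Cook}, and to Gurevich~\cite{Gurevich} among others for finite structures. Our enumeration is a version of the natural chain used in the theory of program schemes~\cite{HKT}. Corollary~\ref{cor:read} is a modest consequence of these ideas. The new difficulty in Theorem~\ref{thm:own} is that the permissions spent on computing must come out of an exact total. Theorem~\ref{thm:lower} resembles lower bounds for pebble automata~\cite{CR}. Our calls have a stack and can explore the whole graph, however, so the argument bounds permission instead of reachability.

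\section{Extensions and Applications}\label{sec:extensions}

\subsubsection*{Moving Specifications Between Tools}
Theorem~\ref{thm:equiv} shows that, for reference-valued specifications, heap-dependent functions and output parameters are interchangeable once instances can be halved. It concerns the meaning of assertions. We have not shown that a verifier can check the resulting definitions, or find the folds and unfolds that a proof needs, without assistance.

\subsubsection*{The Need for Ghost State}
Corollary~\ref{cor:sharp} gives a precise reason why IDF verifiers need more than recursion over references in order to specify mutable graphs. It says nothing against the usual remedies, such as ghost fields, quantified permissions, or integer and set parameters. Theorem~\ref{thm:own} shows that, for polynomial-time classes of bounded in-degree, these remedies are not needed to express ownership, although they give far simpler specifications.

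\subsubsection*{Open Questions}
We have not characterised the classes of unbounded in-degree that IDF can own. The class in Proposition~\ref{prop:unscaled} shows that there are some. We also leave open the exact power of unrestricted SL with scaling, for which Theorem~\ref{thm:sl} is only a lower bound.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:unscaled}]
Let $\C$ consist of the structures in which $f_1$ links all objects in a $\nil$-terminated list from the root, and every $f_2$ field holds an object of the list. It has $n^n$ non-isomorphic members with $n$ objects. In IDF, a non-empty list predicate claims both fields of every object, and a function then checks the $f_2$ fields by traversing the list. No scaling is needed.

Suppose that an SL assertion without scaling owns $\C$, and treat it as a predicate body. For $G\in\C$ with $n$ objects, take a derivation whose demand is at most $1$ on $G$ and $0$ elsewhere. Every points-to atom contributes at least a fixed constant, so there are $O(n)$ such atoms.

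Regard the derivation as a tree of calls, each with its own variables. Two variables, or a variable and $\nil$, are \emph{linked} if a chain of equality atoms and parameter bindings connects them. Mark the root, the calls that directly contain points-to atoms, and their least common ancestors. There are $O(n)$ marked calls. Label each with its predicate, its chosen disjuncts, and the links among its variables, those of its nearest marked proper ancestor, and $\nil$.

The marked calls form a tree over a fixed finite alphabet, and there are $2^{O(n)}$ such trees. Each component of unmarked calls is adjacent to at most two marked calls, and these are adjacent in the marked tree. The labelled tree therefore determines all links among the variables of marked calls. It remains to show that it determines $G$.

Close the links under the rule that two points-to atoms with the same field and linked sources have linked values. Assign a separate object to each class other than that of $\nil$. Linked variables had equal values in the original derivation, so all equalities and disequalities still hold, and all sources are objects. We obtain a derivation in a new heap. Its demand $D'$ is at most $1$, since atoms that now share a location shared one before.

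The assertion holds with mask $D'$. Thus the view $G'$ of the root in the new heap is in $\C$, and $D'$ is $1$ on all its locations. In particular, $G'$ is described entirely by points-to atoms, and is determined by the labelled tree.

Sending each class to its original value maps $G'$ onto $G$, preserving the root and the fields. This map is injective, since otherwise the original demand would be at least $2$ somewhere. Hence $G'\cong G$. We conclude that $n^n\le2^{O(n)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fun}]
We represent truth by $z$ and falsity by $\nil$.

(1) Put $\nm{next}(z,y):=\nm{scan}(z,z,y)$ and
\[
\nm{seen}(z,w,u,y):=\bigl(w=u\;?\;z:(w=y\;?\;\nil:\nm{seen}(z,\nm{next}(z,w),u,y))\bigr).
\]
The function $\nm{scan}(z,w,y)$ returns the first value $w.f_i$ that is not $\nil$ and for which $\nm{seen}(z,z,w.f_i,y)$ is false. If there is none, it returns $\nil$ when $w=y$, and $\nm{scan}(z,\nm{next}(z,w),y)$ otherwise. The call $\nm{next}(z,o_j)$ invokes $\nm{next}(z,o_i)$ only for $i<j$, and itself reads only fields of $o_1,\dots,o_j$. The claim follows by induction on $j$.

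(2) Let $m=|V(z)|$. The successor of a digit is given by $\nm{next}$, with $z$ following $\nil$. The predecessor and the greatest digit are found by scanning. We can therefore increment, decrement and compare $k$-digit numbers, using one function per digit.

Encode the input as the bit tables of the relations $o.f=o'$ and $u_i=o$, indexed by digits. Each bit is computed by at most one field read and an equality test. Take a one-tape machine that decides whether $\varphi(V(z),\bar u)$ equals a further argument, and choose $k$ so that its time and space are less than $(m+1)^k$.

For each possible content of a tape cell, including the state if the head is there, define a function of two $k$-digit numbers. It says whether that content occurs at the given time and position. At time $0$ this is read from the input. At a later time it is a fixed boolean combination of the answers for the neighbouring positions at the preceding time. The recursion terminates, and decides the machine's question. The function $F$ tries each value of the structure in turn.
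\end{proof}

\end{document}
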